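# Loss of memory for the differential inclusion modeling FISTA: prescribed limit sets in the case $1<b<3$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the limit set of a solution of $0\in\ddot x(t)+\frac bt\dot x(t)+\partial F(x(t))$ has to depend on the initial data. Let $S\subset\mathbb R^d$ be a compact convex set with empty interior, and let $K\subset S$ be non-empty, compact and connected. We construct one finite, coercive, convex function $F$ with $\arg\min F=S$ such that, for every $b\in(1,3)$, every solution not contained in a fixed hyperplane has exactly $K$ as its set of cluster points. These solutions all follow one prescribed slow path in $S$. They can thus be made to converge to one chosen minimizer, or to accumulate at all the minimizers. Given $p\in(1,2]$, the same holds on the range $1<b<1+\frac2p$ with a $\mathcal C^1$ function, whose gradient is Lipschitz if $p=2$. The bound $3$ is optimal, and so is the bound $1+\frac2p$ for functions that grow with order $p$ transversally to $S$.

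**Keywords:** Convex optimization, differential inclusion, FISTA algorithm, vanishing damping, limit set, adiabatic invariant

## 1 Introduction

This paper concerns the second order differential inclusion

$$\ddot x(t)+\frac bt\dot x(t)+\partial F(x(t))\ni0,\qquad t\ge t_0, \tag{DI}$$

under the following hypotheses:

**H 1.** $t_0>0$ and $b>0$.

**H 2.** $F:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, convex, lower semi-continuous and coercive, with $\min F=0$.

We write $S=\arg\min F$, and $\omega(x)$ for the set of cluster points of $x(t)$ as $t\to+\infty$.

For differentiable $F$, (DI) is the equation that Su, Boyd and Candès [15] associated with Nesterov's method. Its trajectories converge when $b>3$ [4] and, by a recent result of Jang and Ryu [10], when $b=3$. For $b<3$ the values are $O(t^{-2b/3})$ [6]. Aujol, Dossal and Rondepierre [7] obtained the order $t^{-2bp/(p+2)}$ for $b\le1+\frac2p$, under a flatness condition modeled on $\|x\|^p$.

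In [1], Apidopoulos, Aujol and Dossal studied the inclusion itself, as a model of FISTA. They extended the basic rates, and the convergence for $b>3$, to the non-differentiable setting. They also showed that the order $t^{-2b/3}$ is attained by $F(x)=|x|$, because the rescaled energy of the oscillation has a positive limit.

Low friction can prevent convergence. For $b\le1$ this goes back to Cabot, Engler and Gadat [9], and Morteza [11, 12] has now established it for every $b<3$. The closest result to ours is [12, Theorem 1.1]. For each $b\in(0,3)$ it gives a $\mathcal C^\infty$ convex function on $\mathbb R^2$ and one trajectory that accumulates on a whole segment of minimizers. The function depends on $b$ and is built, step by step, around that trajectory.

The optimality example of [1] suggests a different question. Its residual energy $t^{-2b/3}$ is much larger than $t^{-2}$, which is the critical size for a vanishing Tikhonov term to select a minimizer [5]. The oscillation might therefore do the selecting by itself.

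> *Can the limit set be determined by $F$ alone, and be the same for essentially all solutions? If so, which sets occur?*

The contributions of this paper are as follows. A limit set is necessarily a non-empty, compact, connected subset $K$ of $S$. We show that when $S$ has empty interior there is no other restriction (Corollary 3.1). One function $F$ with $\arg\min F=S$ gives

$$\omega(x)=K\quad\text{for all }b\in(1,3)\text{ and all solutions not contained in a fixed hyperplane.}$$

The whole asymptotic motion can in fact be prescribed, provided it is slow (Theorem 3.1). For instance, there is a convex function on $\mathbb R^2$, with $S=[-1,1]\times\{0\}$, for which every solution starting off the horizontal axis satisfies

$$x(t)=\Big(\sin\sqrt{\tfrac{2b}3\log t},\ 0\Big)+o(1)\qquad\text{for every }b\in(1,3).$$

For a given $b$, any two of these solutions approach each other, and none converges. Near $S$ the function is a logarithmic perturbation of the absolute value used in [1]. There are $\mathcal C^1$ versions for $1<b<1+\frac2p$ with $1<p\le2$, and the gradient is Lipschitz when $p=2$.

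We then consider arbitrary convex functions and the shock solutions of [1]. Every minimizer is stable if $b\ge3$, and a minimizer of transversal order $p$ is stable if $b>1+\frac2p$. Our upper bounds on $b$ are therefore optimal. If $b<1+\frac2p$, such a minimizer cannot be the limit of a solution that keeps leaving $S$ when $F$ is strictly flatter at another one.

The mechanism is that a transversal oscillation pushes the trajectory toward the wider part of a valley. This is classical in mechanics [14, 8], and a related drift is known for gradient methods with large steps [3]. Morteza [11, 12] used widening valleys for the present equation. Our method is one-frequency averaging in the sense of [2]. The new points are a convex function whose widest point moves with the scale, and estimates that hold for all time along every solution outside a hyperplane.

*Remark 1.* Our functions are less regular than those of [12], and Theorem 3.1 does not cover $b\le1$. All the results concern continuous time, and we claim nothing about FISTA with a fixed step.

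Section 2 collects the notions that we need. Section 3 states the main theorem and constructs the function, and Section 4 proves the theorem. Section 5 treats the optimality of the threshold on $b$.

## 2 Preliminary material

### 2.1 Shock solutions

Set $L=\frac{d^2}{dt^2}+\frac bt\frac d{dt}$. By a solution we mean an energy-conserving shock solution in the sense of [1, Definition 3.1]. For their existence see [13] and [1, Theorem 3.1]. We never use uniqueness.

**Definition 2.1.** A solution of (DI) is a locally Lipschitz curve $x:[t_0,+\infty)\to\operatorname{dom}F$, with $\dot x$ of locally bounded variation, such that:

1. the measure $\zeta=-Lx$ satisfies, for every continuous curve $v$ in $\operatorname{dom}F$,
$$\langle\zeta,v-x\rangle\le\big(F(v)-F(x)\big)\,dt; \tag{2.1}$$
2. the energy $F(x)+\frac12\|\dot x\|^2$ agrees a.e. with a locally absolutely continuous function $E$ such that
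$$\dot E=-\frac bt\|\dot x\|^2. \tag{2.2}$$

Solutions are bounded, by coercivity. For a fixed point $x^*$, the product rule gives

$$L\big(\tfrac12\|x-x^*\|^2\big)=\|\dot x\|^2-\langle\zeta,x-x^*\rangle. \tag{2.3}$$

If $x^*\in S$, then $\langle\zeta,x-x^*\rangle\ge F(x)$ by (2.1). Here and below we omit $dt$.

Suppose that $F$ is finite near $x(t)$ for all $t$ in an interval. Testing (2.1) with small translates of $x$ shows that $\zeta$ has a locally bounded density there. Testing with a countable dense set of constants shows that this density belongs to $\partial F(x(t))$ a.e. On such an interval $x\in W^{2,\infty}_{loc}$, and (DI) holds a.e.

### 2.2 An energy estimate

The next lemma is a form of [1, Theorem 4.4] and [7, Theorem 4.1].

**Lemma 2.1.** *Let $q>0$ and $\beta=\frac{2bq}{q+2}\le2$. Suppose that $\langle\zeta,x-x^*\rangle\ge qF(x)$ for large $t$, where $x^*\in S$. Then $E(t)=O(t^{-\beta})$.*

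*Proof.* Let $\phi=\frac12\|x-x^*\|^2$. Since $b-\frac\beta2=\frac\beta q$, (2.2) and (2.3) give

$$\frac d{dt}(t^\beta E)=\frac\beta q\,t^{\beta-1}\big(qF(x)-\|\dot x\|^2\big)\le-\frac\beta q\,t^{\beta-1}L\phi .$$

As $\phi$ is bounded and $\beta\le2$, two integrations by parts give $\int^ts^{\beta-1}L\phi=t^{\beta-1}\dot\phi(t)+O(1)$. Hence $t^\beta E\le C+Ct^{\beta-1}\sqrt E\le C+C\sqrt{t^\beta E}$ for large $t$. ∎

Taking $q=1$, we see that for $b<3$ we have $E(t)\to0$ and $\operatorname{dist}(x(t),S)\to0$.

### 2.3 Order of a minimizer

**Definition 2.2.** Let $p\ge1$. A point $\bar x$ of the relative interior of $S$ has *order $p$* if

$$F(\bar x+u)=(1+o(1))\,G(u)\qquad\text{as }u\to0,\ u\text{ orthogonal to }S,$$

where $G$ is continuous, positively homogeneous of degree $p$, and positive away from $0$. We call $G$ the *profile* at $\bar x$.

## 3 Existence of a function with a prescribed limit set

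### 3.1 The main result

**Theorem 3.1.** *Let $S\subset\mathbb R^d$ be compact and convex, with $1\le\dim S\le d-1$. Let $p\in[1,2]$, and let $c:[0,+\infty)\to S$ be a continuous path such that*

$$\sup_{0\le h\le1}\|c(\ell+h)-c(\ell)\|\longrightarrow0\qquad\text{as }\ell\to+\infty. \tag{3.1}$$

*There exist a finite function $F$ satisfying **H 2**, with $\arg\min F=S$, and a hyperplane $\Pi\supset S$ with the following property. For every $b\in(1,1+\frac2p)$, every solution of (DI) not contained in $\Pi$ satisfies, with $\theta=\frac{2bp}{p+2}$,*

$$x(t)-c(\theta\log t)\longrightarrow0,\qquad 0<\liminf_{t\to\infty}t^\theta E(t)\le\limsup_{t\to\infty}t^\theta E(t)<+\infty. \tag{3.2}$$

*Moreover, every point of the relative interior of $S$ has order $p$. The function $F$ is $\mathcal C^1$ if $p>1$, and its gradient is Lipschitz if $p=2$.*

**Corollary 3.1.** *Let $S$ and $p$ be as above, and let $K\subset S$ be non-empty, compact and connected. Then $F$ can be chosen so that $\omega(x)=K$ for every $b\in(1,1+\frac2p)$ and every solution not contained in $\Pi$. For $p=1$ this covers all $b\in(1,3)$.*

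*Proof.* Fix a point of $K$. By connectedness, for each $n$ there is a closed polygonal line through this point with sides of length at most $1/n$, whose vertices lie in $K$ and form a $1/n$-net of $K$. This line lies in $S$, within distance $1/n$ of $K$. Let $c$ run through these lines in turn, spending at least one unit of time on the $n$-th and moving there with speed at most $1/n$. Then (3.1) holds and $\omega(c)=K$. ∎

*Remark 2.* The assumptions on $K$ are necessary, since a solution is a bounded continuous curve that approaches $S$. If $S$ has interior points, the constant solutions show that the conclusion fails for every $F$. If $S$ is a point, the conclusion $\omega(x)=S$ always holds.

### 3.2 Construction of $F$

Let $m=\dim S$. Choose orthonormal coordinates $(y,u,v)\in\mathbb R^m\times\mathbb R\times\mathbb R^{d-m-1}$ in which $S=S_0\times\{0\}\times\{0\}$, and set $\Pi=\{u=0\}$. We regard $c$ as a path in $S_0$.

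It is enough to treat the case $d=m+1$. In general one adds $\|v\|^p$ to the function. The inclusion then decouples, and each part satisfies (2.2) by the chain rule for convex functions [1, Lemma 4.3]. The energy of $v$ is $O(t^{-\theta})$, by Lemma 2.1 with $q=p$.

Replace $c$ by its average against a smooth probability density supported in $[0,1]$. By (3.1) this changes $c$ by $o(1)$, so we may assume that $c$ is smooth and that $c',c''\to0$.

Let $\Omega$ be an open ball containing $S_0$, of diameter $D$, and put $r=1/p\in[\frac12,1]$ and $\mu=(5D)^{-2}$. We define the function through the half-width of its sublevel sets. For $y\in\Omega$ and small $s>0$, set

$$U(y,s)=s^r\,w\big(y,\log\tfrac1s\big),\qquad w(y,\ell)=1-\frac1\ell-\frac{\mu\,\|y-c(\ell)\|^2}{\ell^2}, \tag{3.3}$$

and $U(y,0)=0$. At level $s$ the valley is widest above the point $c(\log\frac1s)$. As $\ell\to+\infty$, uniformly in $y\in\Omega$,

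$$w\to1,\qquad w_\ell=\frac{1+o(1)}{\ell^2},\qquad |w_{\ell\ell}|+\|\nabla_yw_\ell\|=o(\ell^{-2}). \tag{3.4}$$

Put $a=rw-w_\ell$. Then $a\to r$ and $U_s=s^{r-1}a$.

**Lemma 3.1.** *For small $s_0>0$, the function $U$ is concave on $\Omega\times[0,s_0]$ and strictly increasing in $s$.*

*Proof.* We have

$$U_{ss}=-s^{r-2}\big(r(1-r)w+(2r-1)w_\ell-w_{\ell\ell}\big),$$

and $r(1-r)+(2r-1)\ge\frac14$. By (3.4), for small $s$ we get $U_s>0$ and

$$U_{ss}\le-\frac{s^{r-2}}{5\ell^2},\qquad\nabla^2_yU=-\frac{2\mu s^r}{\ell^2}\,\mathrm{Id},\qquad\|\nabla_yU_s\|\le\frac{3\mu D\,s^{r-1}}{\ell^2}.$$

The Hessian is negative semi-definite because $9\mu^2D^2\le\frac25\mu$. ∎

For $y\in\Omega$ and $|u|<u_0$, with $u_0$ small, define $f(y,u)\in[0,s_0]$ by

$$U\big(y,f(y,u)\big)=|u|.$$

By Lemma 3.1, $f$ is convex. It is smooth for $u\ne0$, and $f=(1+o(1))|u|^p$ as $u\to0$. Implicit differentiation gives

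$$|\partial_uf|=\frac{f^{1-r}}a,\qquad u\,\partial_uf=\frac wa\,f,\qquad\nabla_yf=f\,\Gamma,\qquad\text{where }\Gamma=-\frac{\nabla_yw}a, \tag{3.5}$$

and $w,a,\Gamma$ are evaluated at $(y,\log\frac1f)$. Note that $w/a\to p$ and $\Gamma\to0$ as $u\to0$.

Finally let $V(y)=\operatorname{dist}(y,S_0)^4$. It satisfies

$$\langle\nabla V(y),y-y^*\rangle\ge4V(y)\qquad\text{for all }y^*\in S_0. \tag{3.6}$$

**Lemma 3.2.** *There is a finite function $F$ on $\mathbb R^{m+1}$ satisfying **H 2**, with $\arg\min F=S$, such that:*

1. *$F=V+f$ in a neighborhood of $S$;*
2. *$F$ is differentiable in $y$, the function $\hat f(y,u)=F(y,u)-F(y,0)$ is positive for $u\neq0$, and $\|\nabla_y\hat f\|\le C\hat f$ on each bounded set;*
3. *$F$ is $\mathcal C^1$ if $p>1$, and $\nabla F$ is Lipschitz if $p=2$.*

The proof is a gluing argument, given in the Appendix. This $F$ does not depend on $b$, and its profile is $|u|^p$ at every point of the relative interior of $S$. It remains to prove (3.2).

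## 4 Asymptotic behavior of the trajectory

Fix $b\in(1,1+\frac2p)$ and a solution $x=(y,u)$ not contained in $\Pi$. Constants may depend on this solution. Set

$$\nu=\frac{2p}{p+2}=\frac1{r+1/2}\in\big[\tfrac23,1\big],\qquad\eta(t)=\|\dot y(t)\|+\frac1t .$$

Then $\theta=b\nu$, and the assumption on $b$ reads $\nu<\theta<2$. Fix $\theta'<\theta$ so close to $\theta$ that

$$\theta'>\nu\qquad\text{and}\qquad1+\frac{\theta'}2>\theta. \tag{4.1}$$

### 4.1 Energy estimates

The transversal energy is

$$N=\tfrac12\dot u^2+\hat f(y,u)=E-\tfrac12\|\dot y\|^2-F(y,0).$$

**Lemma 4.1.** *We have $N(t)>0$ for all $t$, and $F=V+f$ near $x(t)$ for large $t$. Moreover*

$$E(t)=O(t^{-\theta'}),\qquad\int_t^{2t}\big(\|\ddot y\|+\eta^2\big)\,ds=O(t^{1-\theta'}). \tag{4.2}$$

*Proof.* From $Ly=-\nabla_yF(x)$ and (2.2) we get

$$\dot N=-\frac bt\dot u^2+\langle\nabla_y\hat f,\dot y\rangle. \tag{4.3}$$

So $|\dot N|\le CN$ by Lemma 3.2. As $N$ is not identically zero, it never vanishes.

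Since $b<3$, the solution approaches $S$, and eventually $F=V+f$ and $\hat f=f$ near it. By (3.5) and (3.6), for each $q<p$ we then have $\langle\zeta,x-x^*\rangle\ge qF(x)$ for large $t$. Lemma 2.1 gives the first bound in (4.2), and hence $\eta^2=O(t^{-\theta'})$.

Take a ball $B(y_0,\rho)\subset S_0$. By convexity of $V$, and since $Ly=-\nabla V-f\Gamma$,

$$\rho\|\nabla V\|\le\langle\nabla V,y-y_0\rangle=\|\dot y\|^2-f\langle\Gamma,y-y_0\rangle-L\big(\tfrac12\|y-y_0\|^2\big).$$

The integral of the last term over $[t,2t]$ is $O(t^{-\theta'/2})$, which is $O(t^{1-\theta'})$. The other two terms are $O(E)$. The second bound follows from $\|\ddot y\|\le\|\nabla V\|+Cf+C\eta^2$. ∎

### 4.2 An adiabatic invariant

From now on $t$ is large. Put $\lambda=\log\frac1N$, and define a continuous angle $\varphi(t)$ by

$$\operatorname{sgn}(u)\sqrt{2f}=\sqrt{2N}\sin\varphi,\qquad\dot u=\sqrt{2N}\cos\varphi .$$

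Then $\log\frac1f=\lambda+\sigma(\varphi)$, where $\sigma(\varphi)=-\log\sin^2\varphi\ge0$. We write $f\Gamma=Ng_1$ and $\dot u^2=Ng_2$, with

$$g_1=\Gamma\big(y,\lambda+\sigma(\varphi)\big)\sin^2\varphi,\qquad g_2=2\cos^2\varphi .$$

Equation (4.3) becomes

$$\frac{\dot N}N=\langle g_1,\dot y\rangle-\frac bt\,g_2,\qquad\text{so that }\dot\lambda=O(\eta). \tag{4.4}$$

The zeros of $u$ are isolated, because $\dot u\neq0$ there. Between them, $X=\operatorname{sgn}(u)\sqrt{2f}$ and $Y=\dot u$ satisfy

$$\dot X=\frac Y\tau+\frac X2\langle\Gamma,\dot y\rangle,\qquad\dot Y=-\frac X\tau-\frac btY,$$

where, by (3.5),

$$\tau=\frac{\sqrt{2f}}{|\partial_uf|}=\sqrt2\,N^{r-1/2}\,|\sin\varphi|^{2r-1}\,a\big(y,\lambda+\sigma(\varphi)\big).$$

Consequently

$$\dot\varphi=\frac1\tau+O(\eta). \tag{4.5}$$

Call a function $g(y,\lambda,\varphi)$ *admissible* if it is $\pi$-periodic in $\varphi$, of class $\mathcal C^1$ for $\varphi\notin\pi\mathbb Z$, and bounded together with its first derivatives in $(y,\lambda)$, for $y\in\Omega$ and large $\lambda$. By (3.4), the functions $g_1$, $g_2$ and $\tau/N^{r-1/2}$ are admissible. Set

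$$T=\int_0^\pi\tau\,d\varphi,\qquad\bar g=\frac1T\int_0^\pi g\,\tau\,d\varphi .$$

The ratio $T/N^{r-1/2}$ is bounded below by a positive constant, so $\bar g$ is admissible whenever $g$ is.

**Lemma 4.2.** *For every admissible $g$ there is a locally Lipschitz function $\chi(t)$ such that, along the solution,*

$$g-\bar g=\dot\chi+O\big(N^{r-1/2}\eta\big),\qquad\chi=O\big(N^{r-1/2}\big).$$

*Proof.* Let $\chi(y,\lambda,\varphi)=\int_0^\varphi(g-\bar g)\,\tau\,d\varphi'$. This function is continuous and $\pi$-periodic in $\varphi$. It is $O(N^{r-1/2})$, and so are its derivatives in $(y,\lambda)$. Evaluate it along the solution, and differentiate between the zeros of $u$ using (4.4) and (4.5). ∎

The action of the transversal oscillation is

$$I(y,N)=2\int_0^N\sqrt{2(N-s)}\;U_s(y,s)\,ds=2\int_0^N\frac{U(y,s)}{\sqrt{2(N-s)}}\,ds. \tag{4.6}$$

The substitution $s=N\sin^2\varphi$, for which $\tau=\sqrt{2s}\,U_s$, gives

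$$\partial_NI=T,\qquad I=NT\,\bar g_2,\qquad\nabla_yI=-NT\,\bar g_1. \tag{4.7}$$

The first two identities come from the first integral in (4.6). The third comes from the second integral and $\nabla_yU=-s\,U_s\,\Gamma$. We write $n=\bar g_2$. This function is bounded below by a positive constant.

**Proposition 4.1.** *There are $J>0$ and $\kappa>0$ such that*

$$I\big(y(t),N(t)\big)=J\,t^{-b}\big(1+O(t^{-\kappa})\big).$$

*Proof.* By (4.4) and (4.7),

$$\frac d{dt}\log(t^bI)=\Big\langle\frac{g_1-\bar g_1}n,\dot y\Big\rangle-\frac bt\cdot\frac{g_2-\bar g_2}n .$$

Let $\chi_1,\chi_2$ be given by Lemma 4.2 for the admissible functions $g_1/n$ and $g_2/n$, and put

$$Z=\log(t^bI)-\langle\chi_1,\dot y\rangle+\frac bt\chi_2 .$$

Then $|\dot Z|\le CN^{r-1/2}(\|\ddot y\|+\eta^2)$. Since $r\ge\frac12$ and $N\le E$, (4.2) shows that the variation of $Z$ on $[t,2t]$ is $O(t^{1-\theta'/\nu})$. The exponent is negative by (4.1). Summing over dyadic intervals, we find that $Z$ converges to a finite limit at a polynomial rate. Finally $Z-\log(t^bI)=O(\eta)=O(t^{-\theta'/2})$. ∎

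This proposition plays the role of [1, Lemma 5.1]. It is the only place where $b>1$ is needed.

### 4.3 Tracking of the path

We first expand the action. The second integral in (4.6) equals

$$I(y,N)=A_r\,N^{1/\nu}\,\tilde w(y,\lambda).$$

Here $A_r>0$ is a constant, and $\tilde w(y,\lambda)$ is the mean of $w(y,\lambda+\sigma(\varphi))$ for the probability measure on $(0,\pi)$ proportional to $\sin^{2r+1}\varphi\,d\varphi$. Let $w_0(\lambda)$ be the mean of $1-(\lambda+\sigma(\varphi))^{-1}$. By (3.3), (3.4) and dominated convergence, uniformly in $y$ as $\lambda\to+\infty$,

$$\begin{aligned}
\tilde w&=w_0(\lambda)-\frac\mu{\lambda^2}\big(\|y-c(\lambda)\|^2+o(1)\big),&\qquad\partial_\lambda\tilde w&=\frac{1+o(1)}{\lambda^2},\\
\nabla_y\tilde w&=-\frac{2\mu}{\lambda^2}\big(y-c(\lambda)+o(1)\big),&w_0'&=\frac{1+o(1)}{\lambda^2}.
\end{aligned} \tag{4.8}$$

Define the reference energy $N_0(t)$, for large $t$, as the small solution of

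$$A_r\,N_0^{1/\nu}\,w_0(\lambda_0)=Jt^{-b},\qquad\lambda_0=\log\frac1{N_0}.$$

Then $t^\theta N_0\to l:=(J/A_r)^\nu>0$, and

$$\dot N_0=-\frac bt\,n_0N_0,\qquad\text{where }\frac1{n_0}=\frac1\nu-\frac{w_0'(\lambda_0)}{w_0(\lambda_0)}.$$

Set

$$P=N-N_0,\qquad c_t=c(\theta\log t),\qquad k(t)=\frac{\nu\mu l}{t^\theta(\theta\log t)^2}.$$

**Lemma 4.3.** *As $t\to+\infty$,*

$$P=k\big(\|y-c_t\|^2+o(1)\big),\qquad N\bar g_1=2k(y-c_t)+o(k),\qquad N\bar g_2-n_0N_0=\nu P+o(k).$$

*Proof.* By Proposition 4.1,

$$\frac1\nu\log\frac N{N_0}=-\log\frac{\tilde w(y,\lambda)}{w_0(\lambda_0)}+O(t^{-\kappa}). \tag{4.9}$$

The right-hand side tends to $0$. Hence $\lambda-\lambda_0\to0$, and both $\lambda$ and $\lambda_0$ equal $\theta\log t+O(1)$. It follows that $c(\lambda)-c_t\to0$ and $w_0(\lambda)-w_0(\lambda_0)=o(\lambda^{-2})$. Inserting (4.8) in (4.9) gives the first formula.

By (4.7), $\frac1n=\frac1\nu-\partial_\lambda\tilde w/\tilde w$. So (4.8) gives $n\to\nu$ and $n-n_0=o(\lambda^{-2})$. The second formula follows from $N\bar g_1=-nN\,\nabla_y\tilde w/\tilde w$. The third follows from $nN-n_0N_0=(n-n_0)N+n_0P$. ∎

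We can now complete the proof of the main result.

*Proof of Theorem 3.1.* Consider the excess energy and the virial term

$$R=E-N_0=\tfrac12\|\dot y\|^2+V+P,\qquad\psi=\langle y-c_t,\dot y\rangle .$$

By (4.1), (4.2) and $N\sim l\,t^{-\theta}$,

$$\frac{\|\dot y\|}t=o(k),\qquad\eta N=o(k). \tag{4.10}$$

We also have $\frac d{dt}c_t=O(1/t)$. Therefore (2.2) and (3.6) give

$$\dot R=-\frac bt\big(\|\dot y\|^2+Ng_2-n_0N_0\big),$$

$$\frac d{dt}\Big(\frac\psi t\Big)\le\frac1t\Big(\|\dot y\|^2-4V-\langle Ng_1,y-c_t\rangle+o(k)\Big).$$

Next we replace $g_1$ and $g_2$ by their means. Let $h$ denote $N/t$ or a coordinate of $(y-c_t)N/t$. Then $h=O(N/t)$ and $\dot h=O(\eta N/t)$. For admissible $g$, Lemma 4.2 and (4.10) yield

$$h\,(g-\bar g)=\frac d{dt}(h\chi)+o(k/t),\qquad h\chi=o(k).$$

Adding finitely many terms of the form $h\chi$ to $R+\frac b{3t}\psi$, and using Lemma 4.3, we obtain a locally Lipschitz function $\tilde R=R+o(k)$ such that a.e.

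$$\begin{aligned}
\frac{d\tilde R}{dt}&\le-\frac bt\big(\|\dot y\|^2+\nu P\big)+\frac b{3t}\big(\|\dot y\|^2-4V-2P\big)+o(k/t)\\
&=-\frac bt\Big(\tfrac23\|\dot y\|^2+\tfrac43V+\big(\nu+\tfrac23\big)P\Big)+o(k/t).
\end{aligned}$$

Since $\nu\ge\frac23$ and $P\ge-o(k)$, this gives

$$\frac{d\tilde R}{dt}\le-\frac{4b}{3t}\,\tilde R+o(k/t).$$

Now $\frac{4b}3>\theta$, so $t^{4b/3}k(t)\to+\infty$ and $\int^ts^{4b/3-1}k(s)\,ds=O(t^{4b/3}k(t))$. Integrating the inequality, we get $\tilde R\le o(k)$, that is,

$$\tfrac12\|\dot y\|^2+V+k\|y-c_t\|^2=o(k).$$

Thus $y(t)-c_t\to0$ and $t^\theta E(t)\to l>0$. Since $u(t)\to0$, (3.2) is proved. ∎

## 5 Optimality of the threshold on the friction

In this section $F$ is any function satisfying **H 2**. We write $x=(y,u)$, with $y$ parallel and $u$ orthogonal to $S$, so that $S\subset\{u=0\}$. Here $u$ may be a vector.

**Lemma 5.1.** *Let $\bar x=(\bar y,0)$ have order $p$ and profile $G$. Then $F$ is finite near $\bar x$. As $x\to\bar x$, uniformly in $z=(z_y,z_u)\in\partial F(x)$,*

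$$F(x)=(1+o(1))\,G(u),\qquad\langle z_u,u\rangle=(p+o(1))F(x),\qquad\|z_y\|\le CF(x).$$

*Proof.* Take $\rho>0$ with $\bar B(\bar y,2\rho)\times\{0\}\subset S$. Let $0<\delta<1$ and $\|y-\bar y\|\le\delta\rho$. The function $F$ vanishes at the points $(\bar y\pm(y-\bar y)/\delta,0)$, so convexity gives

$$(1+\delta)F\Big(\bar y,\frac u{1+\delta}\Big)\le F(y,u)\le(1-\delta)F\Big(\bar y,\frac u{1-\delta}\Big).$$

This proves finiteness and the first estimate. The second follows from the first and from

$$\pm\delta\langle z_u,u\rangle\le F(y,(1\pm\delta)u)-F(y,u),$$

by letting $x\to\bar x$ and then $\delta\to0$. The subgradient inequality at the points $(y+\rho\xi,0)$, $\|\xi\|=1$, gives $\rho\|z_y\|\le\langle z_u,u\rangle$, and hence the third. ∎

### 5.1 The case of high friction

Call $x^*\in S$ *stable* if for each $\varepsilon>0$ there is $\delta>0$ such that every solution with $\|x(t_0)-x^*\|+E(t_0)\le\delta$ remains in $B(x^*,\varepsilon)$. The following is a direct use of the Lyapunov function of [15, 4].

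**Proposition 5.1.** *If $b\ge3$, every minimizer is stable. If $b>1+\frac2p$, every minimizer of order $p$ is stable.*

*Proof.* In both cases there is $q$ with $(b-1)q\ge2$ such that $\langle\zeta,x-x^*\rangle\ge qF(x)$ while $x$ is near $x^*$. In the first case take $q=1$. In the second take $q<p$ close to $p$ and use Lemma 5.1. With $\phi=\frac12\|x-x^*\|^2$, let

$$\mathcal E=t^2E+(b-1)t\dot\phi+(b-1)^2\phi=t^2F(x)+\tfrac12\|(b-1)(x-x^*)+t\dot x\|^2 .$$

By (2.2) and (2.3), $\dot{\mathcal E}\le(2-(b-1)q)\,tF(x)\le0$ while $x$ is near $x^*$. During that time $\mathcal E\le C\delta$, so

$$\Big\|\frac d{dt}\big(t^{b-1}(x-x^*)\big)\Big\|\le C\sqrt\delta\;t^{b-2}.$$

Hence $\|x-x^*\|\le\delta+C\sqrt\delta$, and for small $\delta$ the solution never leaves the neighborhood. ∎

If $F$ is finite, two stable minimizers give two non-empty open sets of initial data whose solutions have disjoint limit sets. So no function satisfies the conclusion of Corollary 3.1 for some $b\ge3$. Nor does any function with two minimizers of order $p$ satisfy it for some $b>1+\frac2p$. We do not treat the endpoint $b=1+\frac2p$ when $p>1$.

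### 5.2 The case of low friction

Below the threshold, the shape of $F$ restricts the possible limits even without the special structure of Section 3. Call $\bar x\in S$ *narrow* if there are $x'\in S$ and $\alpha>1$ such that

$$F(x'+\alpha\xi)\le F(\bar x+\xi)\qquad\text{for all small }\xi\in\mathbb R^d .$$

By Lemma 5.1, this holds when $\bar x$ and $x'$ have order $p$ and the profile at $x'$ is strictly smaller than the one at $\bar x$ away from $0$.

**Theorem 5.1.** *Let $x$ be a solution of (DI) that converges to a narrow minimizer $\bar x$.*

1. *For every $b>0$, we have $\int^{+\infty}tE(t)\,dt<+\infty$ and $E(t)=o(t^{-2})$.*
2. *If $\bar x$ has order $p$ and $b<1+\frac2p$, then $x(t)\in S$ for all large $t$.*

*Proof.* 1. For large $t$, apply (2.1) with $v=x'+\alpha(x-\bar x)$. We have $F(v)\le F(x)$ and $v-x=(\alpha-1)(x-\hat x)$, where $\hat x=(\alpha\bar x-x')/(\alpha-1)$. So $\langle\zeta,x-\hat x\rangle\le0$, and (2.3) gives

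$$L\big(\tfrac12\|x-\hat x\|^2\big)\ge\|\dot x\|^2,\qquad L\big(\tfrac12\|x-\bar x\|^2\big)\le\|\dot x\|^2-F(x). \tag{5.1}$$

Test these inequalities against $\vartheta_M(t)=t\,\vartheta_0(t)\,\vartheta_1(t/M)$. Here $\vartheta_0$ and $\vartheta_1$ are smooth non-negative cutoffs, $\vartheta_0$ is supported where (5.1) holds and equals $1$ near $+\infty$, and $\vartheta_1$ equals $1$ on $[0,1]$ and $0$ on $[2,+\infty)$.

The adjoint $L^*\vartheta=\ddot\vartheta-\frac d{dt}(b\vartheta/t)$ annihilates the function $t$. Hence $L^*\vartheta_M$ is bounded in $L^1$ as $M\to+\infty$. Since $x$ is bounded, the tested left-hand sides of (5.1) stay bounded. We obtain first $\int t\|\dot x\|^2<+\infty$ and then $\int tF(x)<+\infty$. As $E$ is non-increasing, $\frac38t^2E(t)\le\int_{t/2}^tsE(s)\,ds\to0$.

2. For large $t$, the measure $\zeta$ has a density $z\in\partial F(x)$. Let $N=\frac12\|\dot u\|^2+F(x)=E-\frac12\|\dot y\|^2$. By the first point $\dot y=o(1/t)$, so Lemma 5.1 gives

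$$\dot N=-\frac bt\|\dot u\|^2+\langle z_y,\dot y\rangle=-\frac bt\|\dot u\|^2+o(N/t).$$

Thus either $N$ vanishes for all large $t$, which is the claim, or $N\ge t^{-2b-o(1)}$.

In the latter case $|\langle u,\dot u\rangle|\le CN^{1/p+1/2}=o(tN)$. This is clear for $p\le2$. For $p>2$ it follows from the lower bound on $N$ and $b(1-\frac2p)<1$. Put

$$\tilde N=N+\frac{2b}{(p+2)\,t}\langle u,\dot u\rangle=(1+o(1))N .$$

With $\theta=\frac{2bp}{p+2}$, Lemma 5.1 yields

$$\frac{d\tilde N}{dt}=-\frac bt\|\dot u\|^2+\frac{2b}{(p+2)\,t}\big(\|\dot u\|^2-pF(x)\big)+o(N/t)=-\frac{\theta+o(1)}t\,\tilde N .$$

Hence $N=t^{-\theta+o(1)}$ with $\theta<2$. This contradicts $N\le E=o(t^{-2})$. ∎

*Remark 3.* Let $F(y,u)=u^2/y$ for $1\le y\le2$, and $+\infty$ otherwise. Every point $(y,0)$ with $1<y<2$ is narrow and has order $2$. All these points are stable for $b>2$. For $b<2$, a solution can converge to one of them only if it eventually stays in $S$.

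## A Appendix

*Proof of Lemma 3.2.* The function $F_0=V+f$ is convex on $O=\Omega\times(-u_0,u_0)$ and vanishes exactly on $S$. Let

$$Q(y,u)=A\big(\operatorname{dist}(y,S_0)^2+|u|^p\big)-1,$$

with $A$ so large that $\{Q\le2\}$ is a compact subset of $O$ on which $F_0\le1$. Let $\Psi$ be a smooth convex function with $\Psi(s)=\max(s,0)$ for $|s|\ge\frac12$. Define

$$F=Q+\Psi(F_0-Q)\ \text{ on }\{Q<2\},\qquad F=Q\ \text{ on }\{Q>\tfrac32\}.$$

The two formulas agree on the overlap. The map $(s_1,s_2)\mapsto s_2+\Psi(s_1-s_2)$ is convex, and its partial derivatives are non-negative with sum $1$. So $F$ is locally convex, hence convex, and it is coercive. We have $F\ge F_0$ on $\{Q<2\}$, with equality on the neighborhood $\{Q\le-\frac12\}$ of $S$. This proves the first point and $\arg\min F=S$.

For the second point, suppose that $Q(y,0)<2$ and that $u$ is small. The same property of the partial derivatives gives $\hat f\ge\min(f,A|u|^p)$. In the formula

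$$\nabla_yF=\nabla_yQ+\Psi'(F_0-Q)\,\big(\nabla V+f\Gamma-\nabla_yQ\big),$$

each factor changes by $O(|u|^p)$ between $(y,0)$ and $(y,u)$. Hence $\|\nabla_y\hat f\|\le C\hat f$ there. If $Q(y,0)>\frac32$, then $\hat f=A|u|^p$. Away from $u=0$, the function $\hat f$ is positive by convexity and $\nabla_y\hat f$ is locally bounded. The second point follows by compactness.

For the third point, (3.5) shows that $\nabla f\to0$ as $u\to0$ when $p>1$. So $f$ and $F$ are $\mathcal C^1$. If $p=2$, differentiating (3.5) and using (3.4) shows that the second derivatives of $f$ are bounded for $u\ne0$. Thus $\nabla F$ is locally Lipschitz. Outside a compact set it equals $\nabla Q$, which is globally Lipschitz. ∎
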